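# ON THE EXPANSION OF CROSS-VALIDATED ERROR RATE IN KERNEL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ghosh and Hall (2008) expanded the cross-validated error rate of a kernel classifier, and its expected value, uniformly over bandwidths of order $n^{-1/5}$. Their theorem concerns two univariate densities that cross smoothly and transversally at finitely many points of a compact interval, samples of comparable size, and a smooth, compactly supported kernel. We give a short proof of the whole theorem. Outside an event of negligible probability, the cross-validation criterion is exactly a weighted count of the data in finitely many intervals, whose endpoints lie very near the estimated crossings. The stochastic expansion then follows from a functional central limit theorem for the two empirical distribution functions. No auxiliary samples, strong approximation or anti-concentration bounds are needed. The proof also removes a Hölder condition on the densities, and improves the bound on the bias of cross-validation from $o(n^{-4/5})$ to $O(n^{-1})$.

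**KEYWORDS.** Bandwidth, Bayes risk, cross-validation, kernel classifier, local empirical process, threshold rule, Wiener process.

**SHORT TITLE.** Cross-validated error rate.

## 1. INTRODUCTION

Leave-one-out cross-validation estimates the risk of a kernel classifier well, yet it is a poor guide to the bandwidths that minimise that risk. Theorem 2.1 of Ghosh and Hall (2008) explains why. For bandwidths of order $h=n^{-1/5}$, the criterion has the correct mean up to $o(h^4)$. However, its random variation with the bandwidths has order $h^{7/2}$, whereas the risk varies only by order $h^4$.

The obstacle to proving this is that the same data train and test the classifier. Ghosh and Hall replace the observations near a crossing of the densities by independent copies. They control the effect of the replacement through moment bounds, the strong approximation of Komlós, Major and Tusnády (1976) and a Gaussian anti-concentration bound. They then make a further, conditional Brownian approximation. For the expected value they appeal to Hall and Kang (2005). We know of no other proof of the theorem.

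In this paper we prove the theorem from three observations. (a) With overwhelming probability the estimated density difference is strictly monotone near each crossing, so the classifier is a threshold rule. (b) Deleting an observation changes decisions only within $O(h^4)$ of the thresholds. Cross-validation can therefore be computed by moving the thresholds slightly and deleting nothing. (c) The thresholds are determined by the empirical process on the scale $h$, and the errors are counted on the scale $h^2$. The correlation between these scales is $O(h^{1/2})$, so the required independence comes directly from the central limit theorem. The assertions about expected values follow from (a) and (b) alone.

Several ingredients are classical. Bounding a kernel estimator and its derivatives by integration by parts is due to Nadaraya (1965) and Schuster (1969). Linearising the zero of an estimated curve goes back at least to Parzen's (1962) treatment of the mode; related risk expansions for level sets are given by Samworth and Wand (2010) and Qiao (2017). Devroye and Wagner (1979) used stability under deletion to study leave-one-out estimators. For local empirical processes see Deheuvels and Mason (1994), and for asymptotic independence of a different pair of scales see Ferger and Vogel (2015). A Wiener process evaluated at an independent Gaussian point also describes Kiefer's (1967) limit law for the remainder in Bahadur's representation. The expansion of the risk itself is due to Hall and Kang (2005); we rederive it here.

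## 2. MAIN RESULTS

*2.1. Classifiers and error rates.* Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent random samples from distributions $F$ and $G$, with densities $f$ and $g$. The prior probabilities are $p\in(0,1)$ and $q=1-p$. Define

$$
\hat f(x)=\frac1{mh_1}\sum_{j=1}^mK\Big(\frac{x-X_j}{h_1}\Big),\qquad
\hat g(x)=\frac1{nh_2}\sum_{j=1}^nK\Big(\frac{x-Y_j}{h_2}\Big), \tag{2.1}
$$

and put $\Delta=pf-qg$ and $\widehat\Delta=p\hat f-q\hat g$. The Bayes rule $\mathcal A_0$ classifies by the sign of $\Delta$, and the kernel rule $\mathcal A_1$ by the sign of $\widehat\Delta$. Their error rates on a compact interval $\mathcal I=[a,b]$ are

$$
\begin{aligned}
\mathrm{err}_{\mathcal A_0}&=p\int_{\mathcal I}I(\Delta<0)\,f+q\int_{\mathcal I}I(\Delta>0)\,g,\\
\mathrm{emperr}_{\mathcal A_1}&=p\int_{\mathcal I}I(\widehat\Delta<0)\,f+q\int_{\mathcal I}I(\widehat\Delta>0)\,g,
\end{aligned}
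$$

and the risk of $\mathcal A_1$ is $\mathrm{err}_{\mathcal A_1}=E(\mathrm{emperr}_{\mathcal A_1})$.

Write $\widehat\Delta_{f,-j}$ for the version of $\widehat\Delta$ in which $\hat f$ is computed from the $m-1$ observations other than $X_j$, and define $\widehat\Delta_{g,-j}$ correspondingly. The cross-validation criterion is

$$
\mathrm{CV}(h_1,h_2)=\frac pm\sum_{j=1}^mI\{\widehat\Delta_{f,-j}(X_j)<0,\,X_j\in\mathcal I\}
+\frac qn\sum_{j=1}^nI\{\widehat\Delta_{g,-j}(Y_j)>0,\,Y_j\in\mathcal I\}. \tag{2.2}
$$

*2.2. Properties of cross-validation.* Our assumptions are as follows.

> **(2.3)** The kernel $K$ is symmetric, with compact support, two bounded derivatives and $\int K=1$. The densities $f$ and $g$ are continuous on the line. The zeros of $\Delta$ in $\mathcal I$ are interior points $y_1<\cdots<y_r$. Near each $y_i$ both densities are twice continuously differentiable, and $\Delta'(y_i)\ne0$. As $n\to\infty$, $n/m\to\rho\in(0,\infty)$.

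These are the conditions of Ghosh and Hall, without their requirement that $f''$ and $g''$ be Hölder continuous. Put $h=n^{-1/5}$, $h_j=hu_j$ and $u=(u_1,u_2)$. Fix $B>1$ and let $\mathcal U=[B^{-1},B]^2$.

The limit involves $4r$ mutually independent processes. For $1\le i\le r$, $\mathcal W_{Xi}$ and $\mathcal W_{Yi}$ are standard two-sided Wiener processes, and $\mathcal G_{Xi}$ and $\mathcal G_{Yi}$ are centred Gaussian processes on $(0,\infty)$ with covariance function

$$
(t,t')\mapsto\int K(st)\,K(st')\,ds. \tag{2.4}
$$

With $\kappa=\int K^2$ and $\kappa_2=\int s^2K(s)\,ds$, define

$$
\begin{aligned}
d_i(u)&=\tfrac12\kappa_2\{p\,u_1^2f''(y_i)-q\,u_2^2\,g''(y_i)\},\\
\mathcal V_i(u)&=\Delta'(y_i)^{-1}\big[p\{\rho f(y_i)\}^{1/2}\mathcal G_{Xi}(u_1)+q\,g(y_i)^{1/2}\mathcal G_{Yi}(u_2)+d_i(u)\big],\\
T(u)&=\sum_{i=1}^r\big[p\{\rho f(y_i)\}^{1/2}\mathcal W_{Xi}\{\mathcal V_i(u)\}+q\,g(y_i)^{1/2}\mathcal W_{Yi}\{\mathcal V_i(u)\}\big],\\
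\tau(u)&=\tfrac12\sum_{i=1}^r|\Delta'(y_i)|^{-1}\big[\kappa\{p^2\rho f(y_i)u_1^{-1}+q^2g(y_i)u_2^{-1}\}+d_i(u)^2\big].
\end{aligned}
$$

Finally, set $y_0=a$ and $y_{r+1}=b$. If $\Delta<0$ on $(y_{i-1},y_i)$, let $L_i$ count the $X_j$'s in that interval and put $p_i=p/m$. Otherwise let $L_i$ count the $Y_j$'s there and put $p_i=q/n$.

**Theorem 2.1.** *Under (2.3), versions of $\mathcal W_{Xi}$, $\mathcal W_{Yi}$, $\mathcal G_{Xi}$ and $\mathcal G_{Yi}$, depending on $n$, can be defined on an extension of the probability space of the data so that*

$$
\mathrm{CV}(h_1,h_2)=\sum_{i=1}^{r+1}p_iL_i+h^{7/2}\,T(u)+o_p(h^{7/2}). \tag{2.5}
$$

*In addition,*

$$
E\{\mathrm{CV}(h_1,h_2)\}=\mathrm{err}_{\mathcal A_1}+O(h^5), \tag{2.6}
$$

$$
\begin{aligned}
\mathrm{err}_{\mathcal A_1}&=\mathrm{err}_{\mathcal A_0}+\tfrac12\sum_{i=1}^r|\Delta'(y_i)|^{-1}E\{\widehat\Delta(y_i)^2\}+o(h^4)\\
&=\mathrm{err}_{\mathcal A_0}+h^4\tau(u)+o(h^4).
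\end{aligned} \tag{2.7}
$$

*All remainders are uniform in $u\in\mathcal U$.*

This contains every assertion of Ghosh and Hall's Theorem 2.1, in which the remainder in (2.6) is $o(h^4)$.

*2.3. Properties of empirical risk.* The same argument describes the error rate conditional on the data.

**Theorem 2.2.** *Under (2.3), with the processes of Theorem 2.1 and uniformly in $u\in\mathcal U$,*

$$
\mathrm{emperr}_{\mathcal A_1}=\mathrm{err}_{\mathcal A_0}+\tfrac12h^4\sum_{i=1}^r|\Delta'(y_i)|\,\mathcal V_i(u)^2+o_p(h^4). \tag{2.8}
$$

In the manuscript version of Ghosh and Hall's Theorem 2.2, the centred part of the coefficient of $h^4$ is written as $\sum_i\Delta'(y_i)\int[I\{v<\mathcal V_i(u)\}-P\{v<\mathcal V_i(u)\}]\,dv$. Result (2.8) shows that the integrand should carry a factor $v$, and that $\Delta'(y_i)$ should be $|\Delta'(y_i)|$. Their conclusions about orders of magnitude are unaffected.

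## 3. TECHNICAL ARGUMENTS

*3.1. Preliminary arguments.* Let $\widehat F$ and $\widehat G$ be the empirical distribution functions. We use the same symbol for a distribution function and its measure. Discarding a null event, we suppose that the data and the points $y_0,\ldots,y_{r+1}$ are all distinct. Every order symbol below is uniform in $u\in\mathcal U$.

Besides Lindeberg's central limit theorem, we use two textbook results.

**(A)** There is an absolute constant $C_0$ such that $P(\sup|\widehat F-F|>\epsilon)\le C_0\exp(-2m\epsilon^2)$ for all $\epsilon>0$ (Dvoretzky, Kiefer and Wolfowitz, 1956).

**(B)** Let $Z_n$ be vector-valued càdlàg processes on the line, whose finite-dimensional distributions converge to those of a continuous process $\beta$. Suppose that, for each $M$, every component $Z$ of every $Z_n$ satisfies

$$
E\big[\{Z(t_2)-Z(t_1)\}^2\{Z(t_3)-Z(t_2)\}^2\big]\le C_M(t_3-t_1)^2,\qquad -M\le t_1<t_2<t_3\le M.
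$$

Then an extension of the probability space carries copies $\beta^{(n)}$ of $\beta$ such that $\sup_{|t|\le M}|Z_n(t)-\beta^{(n)}(t)|\to0$ in probability, for each $M$.

Statement (B) combines the moment criterion for weak convergence (Billingsley, 1999, Theorem 13.5), applied to each component on each $[-M,M]$, with the Skorokhod representation and transfer theorems (Kallenberg, 2002, Theorems 4.30 and 6.10).

We also need the usual mean and variance formulae. We have $E\hat f(x)=\int K(s)f(x-h_1s)\,ds$ and $m\operatorname{var}\hat f(x)=h_1^{-1}\int K(s)^2f(x-h_1s)\,ds-\{E\hat f(x)\}^2$, and likewise for $\hat g$. Since $\Delta(y_i)=0$, $K$ is symmetric and $(nh)^{-1}=h^4$, Taylor's theorem gives

$$
\begin{aligned}
E\widehat\Delta(y_i)&=h^2d_i(u)+o(h^2),\\
\operatorname{var}\widehat\Delta(y_i)&=h^4\kappa\{p^2\rho f(y_i)u_1^{-1}+q^2g(y_i)u_2^{-1}\}+o(h^4).
\end{aligned} \tag{3.1}
$$

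Let $\mathcal E$ be the event that $\sup|\widehat F-F|$ and $\sup|\widehat G-G|$ are both at most $h^{9/4}$. Since $nh^{9/2}=n^{1/10}$, (A) shows that $P(\mathcal E^c)=O(n^{-k})$ for every $k$. Statements made "on $\mathcal E$" hold for all $u\in\mathcal U$ once $n$ exceeds a nonrandom value, and their $O$ and $o$ terms have nonrandom bounds. Put $s_i=\operatorname{sgn}\Delta'(y_i)$.

**Lemma 3.1.** *On $\mathcal E$, the functions $\hat f$ and $\hat g$ are uniformly bounded on $\mathcal I$. The function $\widehat\Delta$ has exactly $r$ zeros $\hat y_1<\cdots<\hat y_r$ in $\mathcal I$, and has the same succession of signs as $\Delta$. Moreover, for a constant $c>0$,*

$$
|\widehat\Delta(x)|\ge c\min_i|x-\hat y_i|\qquad(x\in\mathcal I), \tag{3.2}
$$

$$
\hat y_i-y_i=-\{1+o(1)\}\,\widehat\Delta(y_i)/\Delta'(y_i)=o(h). \tag{3.3}
$$

(If $r=0$, read the minimum as 1.)

*Proof.* For $\nu=0,1$ we have $K^{(\nu)}\{(x-X_j)/h_1\}=\int I(X_j\le x-h_1s)K^{(\nu+1)}(s)\,ds$. Hence

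$$
\hat f^{(\nu)}(x)-E\hat f^{(\nu)}(x)=h_1^{-1-\nu}\int(\widehat F-F)(x-h_1s)\,K^{(\nu+1)}(s)\,ds. \tag{3.4}
$$

On $\mathcal E$ this is $O(h^{5/4-\nu})$, uniformly in $x$. The same holds for $\hat g$.

Choose disjoint closed intervals $J_i\subset(a,b)$, centred at $y_i$ and lying inside the open sets where $f$ and $g$ are twice continuously differentiable. Take them so short that, for some $c_0>0$, $s_i\Delta'\ge2c_0$ on $J_i$ and $|\Delta|\ge2c_0$ on $\mathcal I_0=\mathcal I\setminus\bigcup_i\operatorname{int}J_i$. By uniform continuity, $E\hat f\to f$ uniformly on $\mathcal I$, and $E\hat f'=\int K(s)f'(\cdot-h_1s)\,ds\to f'$ uniformly on $J_i$; similarly for $g$. So on $\mathcal E$ the estimators are bounded on $\mathcal I$, $\widehat\Delta=\Delta+o(1)$ on $\mathcal I$, and $\widehat\Delta'=\Delta'+o(1)$ on each $J_i$.

It follows that on $\mathcal I_0$, $\widehat\Delta$ has the sign of $\Delta$ and $|\widehat\Delta|\ge c_0$, while on $J_i$, $s_i\widehat\Delta'\ge c_0$. This proves the claims about zeros and signs, and gives (3.2) with $c=c_0/\max(1,b-a)$.

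By the mean value theorem, $-\widehat\Delta(y_i)=(\hat y_i-y_i)\widehat\Delta'(\theta_i)$ for some $\theta_i$ between $y_i$ and $\hat y_i$. The left side is $O(h^{5/4})$, by (3.1) and (3.4). Thus $\hat y_i-y_i=O(h^{5/4})$, whence $\widehat\Delta'(\theta_i)=\Delta'(y_i)+o(1)$. This gives (3.3). ∎

Next we introduce threshold rules. Given $t=(t_1,\ldots,t_r)$ with $a=t_0<t_1<\cdots<t_{r+1}=b$, let $S(t)$ be the union of those intervals $(t_{i-1},t_i]$ for which $\Delta<0$ on $(y_{i-1},y_i)$. Apart from endpoints, the rules $\mathcal A_0$ and $\mathcal A_1$ assign to $G$ the sets $S(y)$ and, on $\mathcal E$, $S(\hat y)$. The point $t_i$ is a right endpoint of $S(t)$ if $s_i=1$, and a left endpoint if $s_i=-1$. Therefore, for any distribution $H$,

$$
H\{S(t)\}-H\{S(y)\}=\sum_{i=1}^rs_i\{H(t_i)-H(y_i)\}. \tag{3.5}
$$

For the complements in $\mathcal I$, the sign is reversed.

Put $Q=\frac12\sum_i|\Delta'(y_i)|^{-1}\widehat\Delta(y_i)^2$. Apply (3.5) to $F$ and $G$, and use (3.3) and the relation $\Delta(x)\sim\Delta'(y_i)(x-y_i)$ as $x\to y_i$. This shows that, on $\mathcal E$,

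$$
\mathrm{emperr}_{\mathcal A_1}-\mathrm{err}_{\mathcal A_0}=\sum_{i=1}^rs_i\int_{y_i}^{\hat y_i}\Delta(x)\,dx=\{1+o(1)\}\,Q. \tag{3.6}
$$

The effect of deleting an observation is explicit:

$$
\widehat\Delta_{f,-j}(x)-\widehat\Delta(x)=\frac p{m-1}\Big\{\hat f(x)-\frac1{h_1}K\Big(\frac{x-X_j}{h_1}\Big)\Big\}.
$$

For deletion to alter the sign at $x$, this difference must be at least $|\widehat\Delta(x)|$ in absolute value. By Lemma 3.1 there is thus a constant $C$ such that, on $\mathcal E$, the signs of $\widehat\Delta_{f,-j}$ and $\widehat\Delta$ can differ at $x\in\mathcal I$ only if

$$
\min_i|x-\hat y_i|\le C\big\{h^5+h^4I(|x-X_j|\le Ch)\big\}. \tag{3.7}
$$

The same is true for $\widehat\Delta_{g,-j}$, with $Y_j$ in place of $X_j$. This leads to an exact formula for cross-validation.

**Lemma 3.2.** *On $\mathcal E$, for each $u\in\mathcal U$ there are points $\xi_i=\hat y_i+O(h^4)$ and $\zeta_i=\hat y_i+O(h^4)$ such that*

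$$
\mathrm{CV}(h_1,h_2)-\sum_{i=1}^{r+1}p_iL_i=\sum_{i=1}^rs_i\big[p\{\widehat F(\xi_i)-\widehat F(y_i)\}-q\{\widehat G(\zeta_i)-\widehat G(y_i)\}\big]. \tag{3.8}
$$

*Proof.* The windows $N_i=(\hat y_i-3Ch^4,\hat y_i+3Ch^4]$ have disjoint closures in $(a,b)$. Let each $t_i$ lie in the closure of $N_i$. By (3.7), an $X_j$ outside the windows is counted in (2.2) if and only if $X_j\in S(t)$.

As $t_i$ moves across its window, the number of $X_j$'s in $N_i\cap S(t)$ takes every integer value between zero and the total number in $N_i$, because the data are distinct. Choose $t_i=\xi_i$ so that this number equals the number of $X_j$'s in $N_i$ that are counted in (2.2). Choose $\zeta_i$ in the same way for the $Y_j$'s, using $\mathcal I\setminus S(t)$. Then

$$
\mathrm{CV}(h_1,h_2)=p\,\widehat F\{S(\xi)\}+q\,\widehat G\{\mathcal I\setminus S(\zeta)\}.
$$

Replacing $\xi$ and $\zeta$ by $y$ turns the right side into $\sum_ip_iL_i$. Now apply (3.5). ∎

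It remains to describe $\widehat F$ and $\widehat G$ near the crossings. Both $f(y_i)$ and $g(y_i)$ are positive: otherwise both nonnegative functions would vanish at $y_i$, forcing $\Delta'(y_i)=0$. For $k=1,2$ define

$$
Z_{Xik}(t)=\Big\{\frac m{h^kf(y_i)}\Big\}^{1/2}\big\{(\widehat F-F)(y_i+h^kt)-(\widehat F-F)(y_i)\big\},
$$

and define $Z_{Yik}$ in the same way from $n$, $g$ and $\widehat G-G$.

**Lemma 3.3.** *On an extension of the probability space there are, for each $n$, $4r$ independent standard two-sided Wiener processes $\beta_{Xik}$ and $\beta_{Yik}$ such that $Z_{Xik}-\beta_{Xik}$ and $Z_{Yik}-\beta_{Yik}$ tend to zero in probability, uniformly on bounded intervals.*

*Proof.* We check the hypotheses of (B). The samples are independent, so it suffices to treat the $X_j$'s. Let $A$ be the interval between $y_i$ and $y_i+h^kt$, and let $A'$ correspond to $(i',k',t')$. Then

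$$
\operatorname{cov}\{Z_{Xik}(t),Z_{Xi'k'}(t')\}=\operatorname{sgn}(tt')\,\frac{F(A\cap A')-F(A)F(A')}{\{h^{k+k'}f(y_i)f(y_{i'})\}^{1/2}}.
$$

The product $F(A)F(A')$ contributes $O(h)$. The intersection eventually contributes nothing if $i\ne i'$ or $tt'\le0$. If $k\ne k'$ it contributes $O(h^2/h^{3/2})=O(h^{1/2})$. In the remaining case its contribution tends to $\min(|t|,|t'|)$. The limits are the covariances of independent Wiener processes. Any finite collection of values of these processes is a sum of $m$ independent centred vectors bounded by $O\{(mh^2)^{-1/2}\}=o(1)$. Lindeberg's theorem therefore gives joint convergence of the finite-dimensional distributions.

The moment condition follows from the usual calculation for empirical processes. Let $A$ and $A'$ now be disjoint intervals with $F$-measures $\pi$ and $\pi'$, and put $\alpha=I(X_1\in A)-\pi$ and $\alpha'=I(X_1\in A')-\pi'$. Then $E\alpha^2\le\pi$, $E\alpha'^2\le\pi'$, $E(\alpha\alpha')=-\pi\pi'$ and $E(\alpha^2\alpha'^2)\le\pi\pi'^2+\pi^2\pi'+\pi^2\pi'^2$. Hence

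$$
\begin{aligned}
&m^2E\big[\{(\widehat F-F)(A)\}^2\{(\widehat F-F)(A')\}^2\big]\\
&\qquad=m^{-1}E(\alpha^2\alpha'^2)+(1-m^{-1})\big[E\alpha^2\,E\alpha'^2+2\{E(\alpha\alpha')\}^2\big]\le3\pi\pi'.
\end{aligned}
$$

For the increments of $Z_{Xik}$ in (B), both $\pi$ and $\pi'$ are at most $h^k(t_3-t_1)\sup_{|x-y_i|\le M}f(x)$. Dividing by $\{h^kf(y_i)\}^2$ gives the required bound. ∎

*3.2. Proof of Theorem 2.1.* We begin with (2.7). Whatever the data, the error rates lie in $[0,1]$ and $Q=O(h^{-2})$. So $\mathcal E^c$ contributes $o(h^4)$ to their expected values. Taking expectations in (3.6), where the $o(1)$ term has a nonrandom bound, we obtain

$$
\mathrm{err}_{\mathcal A_1}-\mathrm{err}_{\mathcal A_0}=\{1+o(1)\}E(Q)+o(h^4).
$$

By (3.1), $E(Q)=h^4\tau(u)+o(h^4)$. This proves both parts of (2.7).

Next we prove (2.6). Since $X_1$ is independent of $\widehat\Delta_{f,-1}$, the first term of (2.2) has mean $p\int_{\mathcal I}P\{\widehat\Delta_{f,-1}(x)<0\}f(x)\,dx$. This differs from the corresponding term of $\mathrm{err}_{\mathcal A_1}$ by at most $E(\ell)\sup_{\mathcal I}f$, where $\ell$ is the Lebesgue measure of the subset of $\mathcal I$ on which $\widehat\Delta_{f,-1}$ and $\widehat\Delta$ differ in sign.

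On $\mathcal E$, (3.7) and (3.3) show that $\ell=O(h^4)$, and that every point of this subset is within $h$ of some $y_i$. If also $\min_i|X_1-y_i|>(C+1)h$, then the indicator in (3.7) vanishes on the subset, and so $\ell=O(h^5)$. The condition on $X_1$ fails with probability $O(h)$. Therefore

$$
E(\ell)\le O(h^5)+O(h)\,O(h^4)+(b-a)P(\mathcal E^c)=O(h^5).
$$

The second term of (2.2) is treated identically, and (2.6) follows.

Finally we prove (2.5). Using the processes of Lemma 3.3, define

$$
\begin{aligned}
\mathcal G_{Xi}(t)&=t^{-1}\int\beta_{Xi1}(-ts)K'(s)\,ds,&\qquad\mathcal W_{Xi}(t)&=s_i\,\beta_{Xi2}(-t),\\
\mathcal G_{Yi}(t)&=-t^{-1}\int\beta_{Yi1}(-ts)K'(s)\,ds,&\qquad\mathcal W_{Yi}(t)&=-s_i\,\beta_{Yi2}(-t).
\end{aligned}
$$

These are independent, continuous, centred Gaussian processes, and the $\mathcal W$'s are Wiener processes. Integration by parts gives $\mathcal G_{Xi}(t)=t^{-1}\int K(z/t)\,d\beta_{Xi1}(z)$. Its covariance is thus $(tt')^{-1}\int K(z/t)K(z/t')\,dz$, which becomes (2.4) on putting $z=stt'$. The same holds for $\mathcal G_{Yi}$. So the processes have the required joint law. That law does not depend on $n$, and hence $\sup_{\mathcal U}|\mathcal V_i|=O_p(1)$.

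Since $\int K'=0$, formula (3.4) with $\nu=0$ can be written as

$$
h^{-2}\{\hat f(y_i)-E\hat f(y_i)\}=\{f(y_i)\,n/m\}^{1/2}\,u_1^{-1}\int Z_{Xi1}(-u_1s)K'(s)\,ds.
$$

Only a fixed bounded range of arguments of $Z_{Xi1}$ occurs here. This identity, its analogue for $\hat g$, Lemma 3.3 and (3.1) give

$$
h^{-2}\,\widehat\Delta(y_i)=\Delta'(y_i)\,\mathcal V_i(u)+o_p(1). \tag{3.9}
$$

We may work on $\mathcal E$, since $P(\mathcal E)\to1$. Write $\xi_i=y_i+h^2v_i$ and $\zeta_i=y_i+h^2w_i$. By (3.3), (3.9) and Lemma 3.2, both $v_i$ and $w_i$ equal $-\mathcal V_i(u)+o_p(1)$. Splitting $\widehat F$ into $F$ and $\widehat F-F$, and likewise $\widehat G$, we see that the right side of (3.8) equals

$$
\begin{aligned}
&\sum_{i=1}^rs_i\big[p\{F(\xi_i)-F(y_i)\}-q\{G(\zeta_i)-G(y_i)\}\big]\\
&\quad+h^{7/2}\sum_{i=1}^rs_i\big[p\{f(y_i)\,n/m\}^{1/2}Z_{Xi2}(v_i)-q\,g(y_i)^{1/2}Z_{Yi2}(w_i)\big].
\end{aligned} \tag{3.10}
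$$

Replacing $\xi_i$ and $\zeta_i$ by $\hat y_i$ changes the first sum by $O(h^4)$, and turns it into the sum in (3.6). By (3.9), the first sum is therefore $O_p(h^4)$.

For the second sum, fix $M>1$ and $0<\delta<1$. If $|\mathcal V_i|\le M-1$ and $|v_i+\mathcal V_i|\le\delta$ throughout $\mathcal U$, then

$$
\sup_{\mathcal U}|Z_{Xi2}(v_i)-\beta_{Xi2}(-\mathcal V_i)|
\le\sup_{|t|\le M}|Z_{Xi2}(t)-\beta_{Xi2}(t)|
+\sup_{\substack{|t|,|t'|\le M\\|t-t'|\le\delta}}|\beta_{Xi2}(t)-\beta_{Xi2}(t')|.
$$

This bound holds path by path, so the dependence of $v_i$ on the data is immaterial. Let $n\to\infty$, then $\delta\to0$, then $M\to\infty$. Lemma 3.3 and the continuity of Wiener paths give

$$
s_iZ_{Xi2}(v_i)=\mathcal W_{Xi}\{\mathcal V_i(u)\}+o_p(1).
$$

In the same way, $-s_iZ_{Yi2}(w_i)=\mathcal W_{Yi}\{\mathcal V_i(u)\}+o_p(1)$. Both right sides are uniformly $O_p(1)$, and $n/m\to\rho$. Hence (3.10) equals $h^{7/2}T(u)+o_p(h^{7/2})$, uniformly in $u\in\mathcal U$. This proves (2.5). ∎

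*3.3. Proof of Theorem 2.2.* By (3.9), $Q=\frac12h^4\sum_i|\Delta'(y_i)|\,\mathcal V_i(u)^2+o_p(h^4)$. Substituting this into (3.6) gives (2.8). ∎
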